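# The Cost of Periodic Boundary Conditions in Deterministic Global Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how periodic boundary conditions affect the worst-case cost of global optimal control. We consider control-affine systems with $n$ states, a fixed number of inputs, a fixed horizon, and normalized polynomial data with time-periodic coefficients. Cost is measured by the exponent of $1/\varepsilon$ in the run-time, where $\varepsilon$ is the tolerance on optimality and on the constraints. If $q$ states must be periodic, the exponent is at most $n+q+o(n)$, and under the Strong Exponential Time Hypothesis (SETH) it is at least $n+q-O(\sqrt n)$. Under SETH, full periodicity therefore squares the cost of separated boundary conditions, to leading order in $n$. For contractive systems without further state constraints, we give an algorithm with exponent $n+o(n)$, which returns a control whose exactly periodic response is globally $\varepsilon$-optimal. It propagates state–costate arcs and prunes them by a gluing inequality for cycles. Under SETH, no algorithm for this class has an exponent below $n-4$.

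**Keywords** Optimal control · Deterministic global optimization · Periodic boundary conditions · Computational complexity

## 1 Introduction

Many processes are operated in cycles. The initial state is then a decision variable, and the system must return to it after one period. The local theory of such problems is classical [3], but much less is known about certifying global optimality. Houska and Chachuat [1] name coupled boundary conditions as a case that dynamic programming handles poorly, and they test their branch-and-lift algorithm on a periodic fermentation process with a prescribed initial state. This raises the question of whether the difficulty lies with dynamic programming or with the periodic problem itself. Three lines of work bear on it.

**Methods That Branch on the Controls** Branch-and-lift [1] and its Hilbert space successor [2] need no grid in the state space, so coupled conditions are no structural obstacle. However, the available worst-case bounds grow faster than any power of $1/\varepsilon$.

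**Methods That Work in the State Space** These can achieve polynomial dependence on $1/\varepsilon$, with an exponent that grows with the state dimension $n$.

1. *Grid-based searches* merge trajectories that reach the same cell [5–7]. Long time steps become possible by matching iterated integrals of the control [8]. The usual treatment of $q$ coupled conditions is to append $q$ constant states [4], which doubles the dimension of a periodic problem.
2. *Max-plus methods* [9] approximate semiconcave value functions by quadratics, of which about $\varepsilon^{-n/2}$ are needed [10]. Much better bounds hold under additional concavity and regularity assumptions [11]. These results concern separated boundary terms. Costates have also been used for global infinite-horizon control [12].

**Lower Bounds** The classical bounds for dynamic programming [13] hide information in an oracle, and so say nothing about explicitly given polynomials. Conditional bounds are known for discrete problems, including cycles in sparse graphs [14] and subset sum [15].

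To our knowledge, no earlier result shows that periodic control problems are harder than those with separated conditions, or avoids the doubling of the dimension for general contractive systems. We do both, for control-affine systems with a fixed horizon, a fixed number of inputs, and the normalized time-dependent polynomial data of Sect. 2:

(i) Under SETH, each periodicity condition costs as much as one additional state, up to a total error $o(n)$ in the exponent (Theorem 5.1 and Corollary 5.1). The hard problems have one input and no active path constraints.

(ii) For contractive systems without further state constraints, a new algorithm has exponent $n+o(n)$ instead of $2n+o(n)$ (Theorem 4.1). This bound is unconditional, and under SETH it is optimal to leading order.

The lower bound stores two numbers in each periodic state, as the starting point and the step of an arithmetic progression. Equal steps are enforced by strict convexity, an idea that goes back to Behrend [16] and is used in [15]. The algorithm adapts the parameterizations of Minty [17] and Dudley [18] to arcs that must be closed into a cycle.

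Section 2 states the problem, and Sect. 3 collects background and derives the baseline bound. Section 4 presents the algorithm for contractive systems. Section 5 proves the lower bounds, with one construction deferred to Appendix A. Section 6 concludes.

## 2 Problem Statement

For $0\le q\le n$, we consider the problem

$$
\mathcal V:=\inf_{x,u}\int_0^T\ell(t,x)\,dt\quad\text{s.t.}\quad
\begin{cases}
\dot x=f(t,x)+G(t,x)u,\quad u(t)\in[-1,1]^m,\\
x(t)\in\mathbb F,\quad x(0)\in\mathbb F_0,\quad x(T)\in\mathbb F_T,\\
x_i(T)=x_i(0),\quad i=1,\dots,q,
\end{cases}\tag{1}
$$

with $x(t)\in\mathbb R^n$ and measurable controls. The number $m\ge1$ is fixed, $n\ge2$, and $\mathcal V=\infty$ if (1) is infeasible.

A *polynomial* is a real-valued finite sum $h(t,x)=\sum h_{k,\alpha}e^{\mathrm ikt}x^\alpha$ with $k\in\mathbb Z$. It is *rational* if its coefficients have rational real and imaginary parts. We use the submultiplicative norm

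$$\|h\|:=\sum|h_{k,\alpha}|\,4^{|k|+|\alpha|}.$$

The blanket assumptions are as follows.

**A1:** $T=2\pi$, and $\ell$ and the entries of $f$ and $G$ are rational polynomials of norm at most $1$.

**A2:** $\mathbb F,\mathbb F_0,\mathbb F_T\subseteq[-2,2]^n$ are closed rational boxes.

The degrees are unrestricted, but A1 bounds every derivative of the data on $\mathbb R\times[-\frac72,\frac72]^n$ uniformly over all instances. We write $|\mathcal I|$ for the bit size of an instance, with all coefficients up to the degree listed.

The *contractive problem* is (1) with $q=n$ and with A2 replaced by the following assumption.

**A3:** All three sets equal the closed Euclidean unit ball $\mathbb B$. With $\lambda=1/20$, for all $t$, $x\in\mathbb B$, $u\in[-1,1]^m$ and $v\in\mathbb R^n$,

$$v^{\mathsf T}\partial_x(f+Gu)(t,x)\,v\le-\lambda|v|^2,\qquad|f(t,0)+G(t,0)u|\le\lambda.$$

Under A3 the ball is forward invariant, and trajectories in it with the same control approach each other at rate $\lambda$; cf. [21]. Every control $u$ thus has a unique periodic response in $\mathbb B$. We denote its cost by $\mathcal J(u)$.

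**Definition 2.1** A solution of the differential equation with an admissible control is *$\varepsilon$-feasible* if it violates the remaining constraints by at most $\varepsilon$ in the maximum norm.

1. Under A1 and A2, an algorithm *solves* (1) if it either correctly reports infeasibility, or returns the initial state and control of an $\varepsilon$-feasible solution of cost at most $\mathcal V+\varepsilon$.
2. Under A1 and A3, it *solves* the contractive problem if it returns a control with $\mathcal J(u)\le\mathcal V+\varepsilon$ and a number within $\varepsilon$ of $\mathcal V$.

The exponents $\gamma(n,q)$ and $\gamma_{\rm c}(n)$ of these two tasks are the infima of the $\gamma\ge0$ for which a deterministic algorithm solves all instances, for all $\varepsilon\in\{\frac12,\frac14,\dots\}$, in time $C|\mathcal I|^C\varepsilon^{-\gamma}$. Here $C$ may depend on $n,m,q$ and $\gamma$.

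### 2.1 Notation

The Euclidean norm is $|\cdot|$, and we abbreviate $F(t,x,u):=f(t,x)+G(t,x)u$. In Sects. 3 and 4, the positive constants $c,C,C_0,\dots$ depend only on $n$, $m$ and an order $r$. Exponents of $\varepsilon$ and $\tau$ written with $O(\cdot)$ involve absolute constants.

## 3 Background

### 3.1 Satisfiability

Let $\theta_k$ be the infimum of the $\theta$ for which satisfiability of $k$-CNF formulas in $s$ variables can be decided deterministically in time $O(2^{\theta s})$, and let $\theta_\infty:=\sup_k\theta_k$. SETH is the assertion that $\theta_\infty=1$ [19].

**Lemma 3.1** (Sparsification [20]) *For all $k$ and $\delta>0$, there are a constant $c$ and an algorithm that, in time $2^{\delta s}s^{O(1)}$, turns a $k$-CNF formula in $s$ variables into at most $2^{\delta s}$ such formulas with at most $cs$ clauses each. The input is satisfiable if and only if one of the outputs is.*

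### 3.2 Control Libraries

We multiply the data by a fixed piecewise polynomial cutoff of class $C^{r+2}$, equal to $1$ on $[-3,3]^n$ and supported in $[-\frac72,\frac72]^n$. This does not affect $\varepsilon$-feasible solutions. For an order $r\ge1$ and a large constant $C_1$, set

$$M:=\lceil(C_1/\varepsilon)^{1/r}\rceil,\qquad h:=T/M,\qquad\tau:=T/M^{r+1}.$$

Then $M\tau\le T\varepsilon/C_1$ and $\tau\ge c\,\varepsilon^{1+1/r}$.

For a control $u$ on $[0,t]$ with $t\le h$, put $u_0:=1$ and let $S(u)$ collect the iterated integrals

$$S_{i_1\dots i_k}(u):=\int_{0<t_1<\dots<t_k<t}u_{i_1}(t_1)\cdots u_{i_k}(t_k)\,dt_1\cdots dt_k,\qquad1\le k\le r.$$

There are at most $K:=(m+1)^{r+1}$ of them. Adjoin the time and the accumulated cost to the state. Iterating the integral equation expresses the increment of this extended state as a linear function of $S(u)$ with bounded coefficients, plus $O(t^{r+1})$. Hence two controls $u,v$ applied from the same extended state lead to extended states at distance at most

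$$C\big(|S(u)-S(v)|+\tau\big).\tag{2}$$

A *grid control* is constant on consecutive intervals of length $\tau$, with values in $M^{-r-1}\mathbb Z^m\cap[-1,1]^m$. For such controls, Euler's method evaluates states, costates, costs and iterated integrals to accuracy $c\,\varepsilon^5$ in time $C|\mathcal I|^C\varepsilon^{-O(1)}$. All cell assignments and comparisons below use these approximations, which affects only the constants.

Given a test that accepts or rejects grid controls, the procedure **Expand** starts from the empty control and repeats the following $h/\tau$ times:

1. Extend every listed control by every grid value for a time $\tau$.
2. Delete the controls that the test rejects.
3. Keep one control for each cube of side $\tau^2$ in the space of values of $S$.

It handles at most $C\tau^{-O(K)}$ controls.

**Lemma 3.2** *There is a constant $C_0$ with the following property. Let $u$ be a control on $[0,h]$, and suppose that, for every $j$, the test accepts all grid controls $v$ on $[0,j\tau]$ with $|S(v)-S(u|_{[0,j\tau]})|\le C_0\tau$. Then Expand returns some $v$ with $|S(v)-S(u)|\le C_0\tau$.*

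*Proof* The iterated integrals solve the system $\dot S_{wi}=S_wu_i$ with $S_\emptyset=1$, whose solutions are bounded. Suppose that a listed control has error $e_j$ after $j$ rounds. Extend it by the grid value nearest to the mean of $u$ on the next interval. The new error is at most $(1+C\tau)e_j+C\tau^2$, and passing to the representative of its cube adds $C\tau^2$. By the discrete Gronwall inequality, all these errors are at most $C_0\tau$, so the extensions are never rejected. □

### 3.3 Forward Search with a Frozen Initial State

Algorithm 1 combines the devices of [4–8]. A *node* is an initial state together with a grid control. The test "near" accepts at maximum-norm distance at most $\varepsilon/4$ and rejects at distance above $\varepsilon/2$.

---

**Algorithm 1** Forward search for problem (1)

**Input:** An instance satisfying A1 and A2; tolerance $\varepsilon$.

For each $\xi\in\frac\varepsilon4\mathbb Z^q\cap[-2,2]^q$:

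1. List the initial states in $M^{-r-1}\mathbb Z^n\cap[-2,2]^n$ that are near $\mathbb F_0$ and whose first $q$ coordinates are near $\xi$.
2. Repeat $M$ times: extend each node using Expand, testing that the current state is near $\mathbb F$; then keep one node per cube of side $\tau$ in the space of states and accumulated costs.
3. Retain the nodes whose final state is near $\mathbb F_T$ and has its first $q$ coordinates near $\xi$.

**Output:** The cheapest retained node, or "infeasible" if there is none.

---

**Proposition 3.1** $\gamma(n,q)\le n+q+O_m(n/\log n)$.

*Proof* The state moves by at most $C\tau$ between tests. For large $C_1$, every retained node is therefore $\varepsilon$-feasible.

Conversely, take a feasible solution and a $\xi$ within $\varepsilon/8$ of its first $q$ initial coordinates. By (2) and Lemma 3.2, some node follows its state and cost with errors $e_0\le C\tau$ and $e_{k+1}\le e^{Ch}e_k+C\tau$. The same bound holds at the intermediate tests. These errors are at most $CM\tau\le\varepsilon/8$ for large $C_1$, so all tests are passed. This proves correctness.

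The run-time is at most $C|\mathcal I|^C\varepsilon^{-q}\tau^{-n-O(K)}$, which has exponent $q+n+n/r+O(K)$. The choice

$$r:=\max\Big\{1,\Big\lfloor\frac{\log n}{2\log(m+1)}\Big\rfloor\Big\}\tag{3}$$

gives $K\le(m+1)^2\sqrt n$, and the claim follows. □

## 4 A Costate Pruning Algorithm for Contractive Systems

For periodic problems, Algorithm 1 resolves $2n$ coordinates to accuracy about $\varepsilon$. Coarser cells are not enough, because a gap in a cycle changes the cost to first order. The coefficient of this change is a costate. Recording costates makes accuracy $\sqrt\varepsilon$ sufficient, but the two ends of an arc then have $4n$ coordinates, and nothing is gained. This section shows that only $2n$ combinations of these coordinates need to be resolved. Assumptions A1 and A3 hold throughout.

### 4.1 Arcs and the Gluing Inequality

Let $\mathcal L$ be the output of Expand when the test accepts everything, and let $\mathcal U$ consist of all concatenations of $M$ elements of $\mathcal L$. By (2) and Lemma 3.2, the period map and the accumulated cost of any control are matched by those of an element of $\mathcal U$, uniformly on $\mathbb B$, to within $CM\tau$. Since period maps are uniform contractions, their fixed points also differ by at most $CM\tau$. For large $C_1$, a minimizer $u^*$ of $\mathcal J$ over $\mathcal U$ thus satisfies

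$$\mathcal J(u^*)\le\mathcal V+\varepsilon/4.\tag{4}$$

An *arc* $\nu$ on $[0,t]$ consists of a control $v$ and a solution of

$$\dot x=F(t,x,v),\qquad\dot p=-\partial_xF(t,x,v)^{\mathsf T}p-\nabla_x\ell(t,x),\tag{5}$$

with $x(0)\in\mathbb B$ and $|p(0)|\le20n$. All arcs are uniformly bounded. With $w:=e^{\lambda(t-T/2)}$, define

$$X=(X_0,X_1):=(x(0),\,w\,x(t)),\qquad P=(P_0,P_1):=(p(0),\,p(t)/w),\qquad\mathcal C:=\int_0^t\ell.$$

Let $x^*$ be the periodic response to $u^*$. The costate equation contracts backward in time, so it has a periodic solution $p^*$ along $x^*$, with $|p^*|\le\sup|\nabla_x\ell|/\lambda\le20n$. Stars denote the quantities of this reference arc on $[0,t]$. Write $\delta X:=X-X^*$ and $\delta P:=P-P^*$.

Put $\rho:=e^{-\lambda T/2}$ and fix an integer $g$ with $g-(g+1)\rho^2\ge4$. For $\kappa>0$, define

$$
\begin{aligned}
E(\nu):={}&\mathcal C-\mathcal C^*+P_1^*\cdot\delta X_1-P_0^*\cdot\delta X_0-(g+1)\,\delta P_0\cdot\delta X_0-g\,\delta P_1\cdot\delta X_1\\
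&+\frac\kappa2|\delta X|^2+\frac{g(g+1)}{2\kappa}|\delta P|^2.
\end{aligned}\tag{6}
$$

**Lemma 4.1** (Gluing inequality) *There are constants $\kappa,c>0$ such that every arc satisfies*

$$E(\nu)\ge\mathcal J(\tilde u)-\mathcal J(u^*)+c\big(|\delta X|^2+|\delta P|^2\big),$$

*where $\tilde u$ equals $v$ on $[0,t]$ and $u^*$ on $(t,T]$.*

*Proof* Let $\tilde x$ be the periodic response to $\tilde u$, and put $\tilde X:=(\tilde x(0),w\tilde x(t))$. We compare $\tilde x$ with $x$ on $[0,t]$ and with $x^*$ on $[t,T]$. The scaled deviations at the beginnings and at the ends of these intervals are collected in

$$a=(a_0,a_1):=(\tilde X_0-X_0,\ \tilde X_1-X_1^*),\qquad b=(b_0,b_1):=(\tilde X_0-X_0^*,\ \tilde X_1-X_1).$$

Contraction and the choice of $w$ give $|b_1|\le\rho|a_0|$ and $|b_0|\le\rho|a_1|$. Since $a-b=(-\delta X_0,\delta X_1)$, we have

$$|b|\le\rho|a|,\qquad(1-\rho)|a|\le|\delta X|\le2|a|.$$

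On $[0,t]$, equation (5) and Taylor's formula give

$$\frac d{dt}\big[p\cdot(\tilde x-x)\big]=\ell(t,x)-\ell(t,\tilde x)+O(|\tilde x-x|^2),$$

and the same holds on $[t,T]$ for $(x^*,p^*)$. Integrating both identities yields

$$
\begin{aligned}
\mathcal J(\tilde u)-\mathcal J(u^*)&=\mathcal C-\mathcal C^*+P_0\cdot a_0-P_1\cdot b_1+P_1^*\cdot a_1-P_0^*\cdot b_0+O(|\delta X|^2)\\
&=\mathcal C-\mathcal C^*+P_1^*\cdot\delta X_1-P_0^*\cdot\delta X_0+\delta P_0\cdot a_0-\delta P_1\cdot b_1+O(|\delta X|^2).
\end{aligned}
$$

Let $\mathcal Q$ be the sum of the last two terms in (6), and put $R:=ga-(g+1)b$. Subtraction gives

$$E-\mathcal J(\tilde u)+\mathcal J(u^*)=\mathcal Q+\delta P_0\cdot R_0-\delta P_1\cdot R_1+O(|\delta X|^2),\tag{7}$$

with a remainder independent of $\kappa$. Moreover,

$$|R|^2=g(g+1)|a-b|^2-g|a|^2+(g+1)|b|^2\le\big(g(g+1)-1\big)|\delta X|^2.$$

Hence $|\delta P||R|\le\vartheta\mathcal Q$, where $\vartheta:=(1-\frac1{g(g+1)})^{1/2}<1$. The right side of (7) is therefore at least $(1-\vartheta)\mathcal Q-C|\delta X|^2$, and it suffices to take $\kappa$ large. □

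We fix such a $\kappa$. The coefficients in (6) have a second property: the terms that couple $\nu$ to the reference arc have rank only $2n$. Define

$$
\begin{aligned}
Y(\nu)&:=\Big(X_0-\tfrac{g+1}\kappa P_0,\ X_1-\tfrac g\kappa P_1\Big),\qquad
\hat Y(\nu):=\Big(X_0-\tfrac g\kappa P_0,\ X_1-\tfrac{g+1}\kappa P_1\Big),\\
H(\nu)&:=\mathcal C-(g+1)P_0\cdot X_0-gP_1\cdot X_1+\tfrac\kappa2|X|^2+\tfrac{g(g+1)}{2\kappa}|P|^2.
\end{aligned}
$$

Expanding (6) gives

$$E(\nu)=H(\nu)-\kappa\,Y(\nu)\cdot\hat Y^*+e^*(t),\tag{8}$$

where $e^*(t)$ does not depend on $\nu$. The quantities $Y$, $\hat Y$ and $H$ can be computed without knowing $u^*$.

### 4.2 The Algorithm and Its Run-Time

Let $\Delta:=\sqrt\varepsilon/(C_2M)$ for a large constant $C_2$.

---

**Algorithm 2** Costate pruning for the contractive problem

**Input:** An instance satisfying A1 and A3; tolerance $\varepsilon$.

1. List the arcs of length zero given by a rational $\Delta$-net of $\mathbb B\times\{|p|\le20n\}$ with at most $C\Delta^{-2n}$ points.
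2. Repeat $M$ times:
   - Extend every listed arc by every control in $\mathcal L$, using (5).
   - Sort the new arcs into cubes of side $\Delta$ according to $Y(\nu)\in\mathbb R^{2n}$.
   - In each occupied cube, with center $\bar Y$, keep one arc that minimizes the score $H(\nu)-\kappa(Y(\nu)-\bar Y)\cdot\hat Y(\nu)$.
3. Evaluate $\mathcal J$ to within $\varepsilon/8$ for each surviving control, by iterating its period map.

**Output:** The smallest computed value and its control.

---

**Theorem 4.1** *Let A1 and A3 hold. For sufficiently large $C_1$ and $C_2$, Algorithm 2 solves the contractive problem. With $r$ as in (3), it gives*

$$\gamma_{\rm c}(n)\le n+O_m(n/\log n).$$

*Proof* Let $E_k$ be the least value of $E$ among the listed arcs after $k$ rounds. For every arc generated, the control $\tilde u$ belongs to $\mathcal U$. Lemma 4.1 and the minimality of $u^*$ therefore give

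$$|\delta X|^2+|\delta P|^2\le CE.\tag{9}$$

*Initialization.* At $t=0$, the linear terms in (6) cancel and $\mathcal C=\mathcal C^*=0$. Thus $E_0\le C\Delta^2$.

*Extension.* Extend an arc attaining $E_k$ by the next piece of $u^*$. The control $\tilde u$ stays the same, so (9) holds throughout the extension. By (5), the derivative of

$$\mathcal C-\mathcal C^*+P_1^*\cdot\delta X_1=\mathcal C-\mathcal C^*+p^*(t)\cdot(x(t)-x^*(t))$$

is $O(|\delta X|^2)$. The derivatives of $\delta X_1$ and $\delta P_1$ are $O(|\delta X|+|\delta P|)$, and the quantities with index $0$ are constant. Hence $\dot E\le CE$, and the extended arc $\nu$ has $E(\nu)\le e^{Ch}E_k$.

*Pruning.* By (8), the difference between $E$ and the score is a constant depending only on the cube, plus

$$\kappa(Y-\bar Y)\cdot(\hat Y-\hat Y^*).$$

By (9), this term is at most $C\Delta\sqrt E$ in absolute value. Let $\nu'$ be the arc kept in the cube of $\nu$. Allowing for numerical errors in the scores, we get

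$$E(\nu')\le E(\nu)+C\Delta\big(\sqrt{E(\nu)}+\sqrt{E(\nu')}\big)+C\Delta^2.$$

Completing squares gives $\sqrt{E(\nu')}\le\sqrt{E(\nu)}+C\Delta$.

It follows that $\sqrt{E_{k+1}}\le e^{Ch}\sqrt{E_k}+C\Delta$, so $E_M\le CM^2\Delta^2\le\varepsilon/4$ for large $C_2$. At $t=T$, the control $\tilde u$ is the control of the arc itself. By Lemma 4.1 and (4), some survivor has cost at most $\mathcal V+\varepsilon/2$, which proves correctness.

Each list contains at most $C\Delta^{-2n}$ arcs, and Step 3 needs at most $C\log(1/\varepsilon)$ periods per control. The exponent is thus at most $n+2n/r+O(K)$. □

*Remark 4.1* Both upper bounds use the polynomial form of the data only to bound and evaluate finitely many derivatives. The proof of Theorem 4.1 works for any fixed $T,\lambda>0$, after adjusting the bound on $p(0)$. It assumes nothing about uniqueness of the optimal control or its switching structure.

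## 5 Lower Bounds

Fix integers $k\ge3$, $d\ge1$, $0\le d'\le d$ and $J\ge1$, and a constant $c$. Let $\Phi$ be a $k$-CNF formula with $s$ variables and at most $cs$ clauses, where $s$ is large. From now on, implied constants may depend on these fixed parameters. We write

$$a\lesssim b\quad\text{if}\quad a\le2^{O(s^{3/4})}\,b.$$

Put

$$\beta:=\lceil\sqrt s\rceil,\qquad L:=\beta\Big\lceil\frac s{(d+d')\beta}\Big\rceil=\frac s{d+d'}+O(\sqrt s),\qquad\Gamma:=2^{\lceil L/J\rceil}.$$

We encode $\Phi$ in $d$ registers of about $L$ bits, of which $d'$ carry $2L$ variables each.

### 5.1 Two Numbers in One Register

A *cyclic program* consists of vectors $w_j^\pm\in\mathbb Z^{d+3}$, $j=1,\dots,N$. Each sequence of choices $\sigma\in\{\pm1\}^N$ determines a *run* through

$$z^j=z^{j-1}+w_j^{\sigma_j},\qquad z^N=2z^0.\tag{10}$$

The run is unique and integral, because $z^0=\sum_jw_j^{\sigma_j}$. The factor $2$ will compensate for the decay of a stable system over one period.

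**Lemma 5.1** *One can compute in polynomial time a cyclic program with $N=O(s)$ and $|w_j^\pm|\lesssim2^L$, and symmetric integer matrices $Q_j$ with $|Q_j|\lesssim1$, such that*

$$\mathcal E(\sigma):=\sum_{j=1}^N(z^j)^{\mathsf T}Q_jz^j$$

*has the following properties. If $\Phi$ is unsatisfiable, then $\mathcal E(\sigma)\ge1$ for all $\sigma$. If $\Phi$ is satisfiable, then some $\sigma$ has $\mathcal E(\sigma)=0$ and $z_i^0=0$ for all $i>d'$.*

*Proof* Split the clauses into $R=O(1)$ groups, $R\ge1$, of at most $L/\log_2(k+1)$ clauses each. The registers are $z_1,\dots,z_d$, followed by three scratch registers $z_{\rm a},z_{\rm b},z_{\rm c}$.

After adding dummy variables, allot $L$ variables to each $i\le d$, and another $L$ to each $i\le d'$. The first set is read as $L/\beta$ digits $v_{ih}\in[0,2^\beta)$, which define the *step*

$$v_i:=\sum_{h=0}^{L/\beta-1}v_{ih}(R2^\beta)^h\lesssim2^L.$$

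The second set is read as a binary number $\xi_i$, the *starting point*. For $i>d'$ we put $\xi_i:=0$.

We use the following operations. A number is *guessed* one bit at a time, and each bit adds its share to the registers concerned. To *charge* a quadratic form is to add it to the current $Q_j$. To *test* a linear form is to charge $\Theta$ times its square, where

$$\Theta:=1+Rd(L/\beta)4^{\beta+1}.$$

To *clear* a scratch register is to subtract a guessed nonnegative integer, with enough bits for the intended content, and then to test the register.

The program makes passes $r=1,\dots,R+1$, and each pass guesses a whole assignment afresh. In pass $r\le R$, it does the following for $i=1,\dots,d$:

1. For each $h$, guess $v_{ih}$ while adding it to $z_{\rm a}$, charge $z_{\rm a}^2$, and clear $z_{\rm a}$. Then guess $\xi_i$.
2. During these same guesses, add a total of $v_i$ to $z_i$ and a total of $\xi_i+rv_i$ to $z_{\rm b}$.
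3. Test $z_i-z_{\rm b}$, and clear $z_{\rm b}$.

This pass also checks the clauses of group $r$, numbered $l=0,1,\dots$. Whenever the guessed value of a variable satisfies clause $l$, the program adds $(k+1)^l$ to $z_{\rm c}$. At the end of the pass it subtracts, for each $l$, a guessed multiple of $(k+1)^l$ with factor in $\{1,\dots,k\}$, and tests $z_{\rm c}$. If $z_{\rm c}$ starts at zero, this test can vanish exactly when the assignment satisfies the group.

Pass $R+1$ checks no clauses. It charges $-Rz_{\rm a}^2$ in item 1, and in item 2 it adds $\xi_i-Rv_i$ to $z_i$ and $2\xi_i$ to $z_{\rm b}$. Item 3 is unchanged. The stated size bounds hold by construction.

Write $\mathcal E=\Theta\mathcal T+\mathcal B$, where $\mathcal T$ is the sum of the squared tests and $\mathcal B$ collects the other charges.

Suppose first that $\mathcal T\ge1$. Before a digit is guessed, $z_{\rm a}$ holds a tested value or, at the very start, half of one. Hence $|z_{\rm a}|\le2^\beta+\sqrt{\mathcal T}\le2^{\beta+1}\sqrt{\mathcal T}$ at each charge in $\mathcal B$. This gives $\mathcal B\ge-(\Theta-1)\mathcal T$, so $\mathcal E\ge1$.

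Now suppose that $\mathcal T=0$. The scratch registers are then zero before each use. Mark the guesses of pass $r\le R$ by a superscript $(r)$, and those of the last pass by a bar. The last test of $z_i$ gives $z_i^N=2\bar\xi_i$, so $z_i^0=\bar\xi_i$. Summing the increments of $z_i$ then gives

$$\sum_{r=1}^Rv_i^{(r)}=R\bar v_i.$$

No carries occur in base $R2^\beta$, so this identity holds digit by digit. Consequently,

$$\mathcal B=\sum_{i,h}\Big(\sum_{r=1}^R(v_{ih}^{(r)})^2-R\bar v_{ih}^2\Big)=\sum_{i,h}\sum_{r=1}^R\big(v_{ih}^{(r)}-\bar v_{ih}\big)^2.$$

Thus $\mathcal E\ge1$ unless all passes use the same steps. In that case, the test in pass $r$ reads $\bar\xi_i+r\bar v_i=\xi_i^{(r)}+r\bar v_i$, so the starting points agree as well. All passes then use one assignment, which satisfies $\Phi$.

Conversely, start from $z_i^0=\xi_i$ with empty scratch registers, guess a satisfying assignment in every pass, and make the correct subtractions. This gives a run with $\mathcal E=0$. □

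### 5.2 From a Quadratic Test to Linear Tests

Once the registers are scaled to unit size, Lemma 5.1 has a gap of only about $2^{-2L}$. This would lose half of the exponent for problem (1). We enlarge the gap to about $2^{-L}/\Gamma$ by using a storage function to make $\mathcal E$ linear in the state, and then splitting its coefficients into digits.

**Lemma 5.2** *One can compute in polynomial time a cyclic program with even $N=O(s)$, integer $J\times(d+3)$ matrices $A_j^\pm$, and vectors $b_j^\pm\in\mathbb Z^J$, with*

$$|w_j^\pm|\lesssim2^L,\qquad|A_j^\pm|\lesssim\Gamma,\qquad|b_j^\pm|\lesssim2^L\Gamma,$$

*such that $e(\sigma):=\sum_j(A_j^{\sigma_j}z^{j-1}+b_j^{\sigma_j})$ has the following properties. If $\Phi$ is unsatisfiable, then $e(\sigma)\ne0$ for all $\sigma$, and $e(\sigma)\ge1$ when $J=1$. If $\Phi$ is satisfiable, then some $\sigma$ has $e(\sigma)=0$ and $z_i^0=0$ for all $i>d'$.*

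*Proof* Start from Lemma 5.1 and put $P_j:=\frac13\sum_{l=1}^NQ_l+\sum_{l=j}^NQ_l$. Then $P_j-P_{j+1}=Q_j$ and $P_1=4P_{N+1}$. Since $z^N=2z^0$, the boundary terms cancel in a summation by parts. With $w_j:=w_j^{\sigma_j}$, we obtain

$$3\mathcal E=3\sum_j\big[(z^j)^{\mathsf T}P_jz^j-(z^{j-1})^{\mathsf T}P_jz^{j-1}\big]=\sum_j\big[6w_j^{\mathsf T}P_jz^{j-1}+3w_j^{\mathsf T}P_jw_j\big].$$

The entries of $6P_jw_j$ are integers of size $\lesssim2^L$, and $3w_j^{\mathsf T}P_jw_j$ is an integer of size $\lesssim4^L$. Expand each in base $\Gamma$ with $J$ digits, leaving the leading digit unrestricted. The digits have size $\lesssim\Gamma$ and $\lesssim2^L\Gamma$, respectively. This gives

$$3\mathcal E=\sum_{h=0}^{J-1}\Gamma^h\mathcal E_h,$$

where each $\mathcal E_h$ has the required form and $|\mathcal E_h|\lesssim2^L\Gamma$.

Append $O(s)$ steps with $w_j^\pm=0$ that guess signed integers $c_1,\dots,c_{J-1}$ of size $\lesssim2^L$, and set

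$$e_h:=\mathcal E_h+c_h-\Gamma c_{h+1},\qquad c_0=c_J=0.$$

Then $\sum_h\Gamma^he_h=3\mathcal E$ for all choices, which proves the first claim. If $\mathcal E=0$, the numbers $c_h=\Gamma^{-h}\sum_{l<h}\Gamma^l\mathcal E_l$ are integers of size $\lesssim2^L$, and they give $e=0$. An idle step makes $N$ even. □

### 5.3 Realization by a Single-Input System

Let $\eta:=2^{-20s}$. The following proposition is proved in Appendix A.

**Proposition 5.1** *From the data of Lemma 5.2, one can compute in polynomial time rational numbers $y_0$ and $\hat\mu\in[\frac1{10},\frac18]$, and rational polynomials $W(t,y)\in\mathbb R^{d+3}$, $Z(t,y,z)\in\mathbb R^J$ and $\Pi(t,y)\in\mathbb R$ with entries of norm $\lesssim1$, such that $\Pi\ge0$ for $|y|\le3$ and the system*

$$\dot y=-y/8+u/40,\qquad\dot z=-\hat\mu z+W(t,y),\qquad|u|\le1,\tag{11}$$

*has the following properties.*

*(a) For every solution with $|y|\le3$ and $|z(T)-z(0)|\le1$, there is a $\sigma$ with*

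$$\Big|\int_0^TZ\,dt-\frac{e(\sigma)}{2^L\Gamma}\Big|\lesssim\int_0^T\Pi\,dt+|z(T)-z(0)|.$$

*(b) For every $\sigma$, there is a periodic solution with $y(0)=y_0$, $|y|\le1/50$, and*

$$\Big|\int_0^TZ\,dt-\frac{e(\sigma)}{2^L\Gamma}\Big|+\int_0^T\Pi\,dt+|z(0)-2^{-L}z^0|\lesssim\eta.$$

### 5.4 The Exponents

**Theorem 5.1** *For all $m\ge1$, $n\ge2$ and $0\le q\le n$, the exponents of Definition 2.1 satisfy*

$$\gamma(n,q)\ge\theta_\infty\big(n+q-4\sqrt n-12\big),\qquad\gamma_{\rm c}(n)\ge\theta_\infty(n-4).$$

*Proof* Only one input is used. Below, $\Lambda_1,\dots,\Lambda_4$ are numbers of the form $2^{C\lceil s^{3/4}\rceil}$, with sufficiently large integers $C$ chosen in this order. Substitute $z=\Lambda_1\bar z$ in (11), so that the entries of $W/\Lambda_1$ have norm at most $1/(100n)$. The system for $(\bar z,y)$ then satisfies A1 and the two inequalities in A3.

*The contractive problem.* We may assume $n\ge5$. Take $J=1$ and $d=d'=n-4$, and set

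$$\ell:=(Z+\Lambda_2\Pi)/\Lambda_3.$$

Here $\Lambda_2$ exceeds the implied factor in Proposition 5.1(a), and $\Lambda_3$ ensures $\|\ell\|\le1$. For a given control, (11) has only one periodic solution, which is therefore the response in $\mathbb B$.

If $\Phi$ is unsatisfiable, part (a) and Lemma 5.2 give $\mathcal V\ge4^{-L}/\Lambda_3$. If $\Phi$ is satisfiable, part (b) gives $\mathcal V\lesssim\eta$. For large $s$, the tolerance $\varepsilon:=4^{-L-1}/\Lambda_3$ separates the two cases.

*Problem (1).* We may assume $n\ge9$. Take

$$J:=\lceil\sqrt n\rceil,\qquad d:=n-J-5,\qquad d':=\min\{q,d\}.$$

Add $J+1$ states $a$ with

$$\dot a=-\eta^{1/2}a+(Z,\Pi)/\Lambda_3,\tag{12}$$

where $\Lambda_3$ now reduces the norms of the forcing terms to at most $1/100$. Order the states as $x=(\bar z,y,a)$.

For $i\le q$, the $i$th sides of $\mathbb F_0$ and $\mathbb F_T$ are $[-1,1]$. For $i>q$, they are intervals of radius $\eta^{1/4}$, centered at $y_0$ for the state $y$ and at $0$ otherwise. We take $\mathbb F=[-2,2]^n$; no trajectory from $\mathbb F_0$ reaches its boundary. Finally, put $\varepsilon:=(2^L\Gamma\Lambda_4)^{-1}$. Then $\eta^{1/4}\le\varepsilon/2$ for large $s$.

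Suppose that $\Phi$ is satisfiable, and apply Proposition 5.1(b) to the $\sigma$ of Lemma 5.2. The states $\bar z$ and $y$ meet their boundary conditions, and the forcing in (12) has integral of size $\lesssim\eta$. For a component of $a$ that must be periodic, take the periodic solution of (12). Its mean has size $\lesssim\eta^{1/2}$, and

$$\sup|a_i|\le|\operatorname{mean}a_i|+T\eta^{1/2}\sup|a_i|+T/100,$$

so it stays in $[-1,1]$. Start every other component at $0$; its final value then has size $\lesssim\eta^{1/2}$. The problem is therefore exactly feasible for large $s$.

Conversely, an $\varepsilon$-feasible solution has $|x_i(t)|\le3$ and $|x_i(T)-x_i(0)|\le3\varepsilon$ for all $i$. Integrating (12) gives

$$\Big|\int_0^TZ\,dt\Big|+\int_0^T\Pi\,dt+|z(T)-z(0)|\lesssim\varepsilon,$$

with a factor independent of $\Lambda_4$. For large $\Lambda_4$, Proposition 5.1(a) yields a $\sigma$ with $|e(\sigma)|<1$. Since $e(\sigma)$ is integral, it vanishes, and $\Phi$ is satisfiable. A solver thus reports infeasibility exactly when $\Phi$ is unsatisfiable.

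*Run-time.* In both reductions, the instance has size $s^{O(1)}$ and

$$\log_2\frac1\varepsilon=\frac{1+1/J}{d+d'}\,s+o(s).$$

By Lemma 3.1, a solver with exponent $\gamma$ gives $\theta_k\le\delta+\gamma(1+1/J)/(d+d')$ for all $k$ and all $\delta>0$. Hence

$$\gamma\ge\theta_\infty\,(d+d')\,\frac J{J+1}.$$

In the contractive case, the factor multiplying $\theta_\infty$ is $n-4$. In the other case, it is at least

$$n+q-2(J+5)-\frac{2n}{J+1}\ge n+q-4\sqrt n-12.\qquad\square$$

Combining this theorem with Proposition 3.1 and Theorem 4.1 gives the main result.

**Corollary 5.1** *Assume SETH and fix $m\ge1$. As $n\to\infty$, uniformly in $0\le q\le n$,*

$$\gamma(n,q)=n+q+o(n),\qquad\gamma_{\rm c}(n)=n+o(n).$$

*In particular, $\gamma(n,n)/\gamma(n,0)\to2$.*

*Remark 5.1* Apart from their small leakage, the states (12) express isoperimetric constraints, like the prescribed mean feed concentration in the case study of [1]. The hard instances with exponent $2n-O(\sqrt n)$ are thus contractive plants with only $O(\sqrt n)$ such constraints added.

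## 6 Conclusions

For the problem classes of Sect. 2, and under SETH, the difficulty caused by periodic boundary conditions belongs to the problem itself. Appending one constant state per condition is optimal to leading order, whichever type of algorithm is used. Contractive systems without further constraints admit half the exponent of general periodic problems, and Algorithm 2 attains it.

These are worst-case statements. The constants grow rapidly with $n$, and no claim is made about practical performance. The hard instances have time-periodic coefficients and degrees that grow with $\log(1/\varepsilon)$. It remains open whether the $o(n)$ terms can be replaced by constants, and whether the contractive lower bound also holds for autonomous systems.

## Appendix A: Proof of Proposition 5.1

Put $\mu:=(\ln2)/T$, and let $\hat\mu$ be a rational number within $\eta$ of $\mu$. Define

$$D:=\lceil\sqrt{3N}\rceil,\qquad\kappa:=2^{-\lceil s^{3/4}\rceil},\qquad p:=20\lceil s^{1/4}\rceil,$$

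so that $p$ is even, $\kappa^p\le\eta$ and $pD=O(s^{3/4})$. Let

$$\varphi:=\sin(Nt/2),\qquad\omega:=\frac{100Dy-\cos Dt}\kappa,\qquad\chi:=\tfrac12\varphi^2(3\varphi^2\omega-\omega^3),\qquad\Pi^\circ:=(\omega^2-\varphi^2)^2.$$

The zeros of $\varphi$ divide $[0,T]$ into intervals $I_1,\dots,I_N$, with midpoints $t_j$. For $\sigma\in\{\pm1\}^N$, let $\chi_\sigma:=\sigma_j|\varphi|^5$ on $I_j$.

**Step 1: Extracting the choices.** Along a solution with $|y|\le3$, the function $\omega$ has size $\lesssim1$ and a Lipschitz constant $\Lambda\lesssim1$. Let $\varsigma(t)$ be its sign, with $\varsigma=1$ at zeros, and put $\sigma_j:=\varsigma(t_j)$. We claim that

$$\int_0^T|\chi-\chi_\sigma|\,dt\lesssim\int_0^T\Pi^\circ\,dt.\tag{13}$$

With $a:=|\varphi|\le1$ and $b:=|\omega|$, we have

$$|\chi-\varsigma a^5|=\tfrac12a^2(b-a)^2(b+2a)\le\Pi^\circ.$$

It remains to treat the points $t\in I_j$ with $\varsigma(t)\ne\sigma_j$, if there are any. Let $a_*$ be the largest value of $|\varphi|$ at a zero of $\omega$ in $I_j$. There is a zero between $t$ and $t_j$, so $|\varphi(t)|\le a_*$. These points therefore contribute at most $2a_*^5|I_j|$.

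On the other hand, $|\varphi|-|\omega|\ge a_*/2$ on a subinterval of $I_j$ of length $a_*/(2(\Lambda+N))$ adjacent to the maximizing zero. Thus

$$\int_{I_j}\Pi^\circ\,dt\ge\frac{a_*^5}{32(\Lambda+N)},$$

and (13) follows.

**Step 2: Interpolating the program.** Let $\alpha\in\{-\mu,0,\mu\}$ and real numbers $v_j^\pm$ of size $\lesssim1$ be given. There are real trigonometric polynomials $F_0,F_1$ of degree at most $N/2$, with coefficients of size $\lesssim1$, such that

$$\int_{I_j}e^{\alpha t}\big(F_0\pm F_1|\varphi|^5\big)\,dt=v_j^\pm,\qquad j=1,\dots,N.\tag{14}$$

To see this, note that for $l\in\{0,5\}$,

$$\int_{I_j}e^{(\alpha+\mathrm ik)t}|\varphi|^l\,dt=e^{(\alpha+\mathrm ik)t_j}m_{k,l},\qquad m_{k,l}:=\int_{-\pi/N}^{\pi/N}e^{(\alpha+\mathrm ik)t}\cos^l(Nt/2)\,dt.$$

For $|k|\le N/2$, we have $\cos kt\ge\cos(Nt/2)$ on this interval, so $\operatorname{Re}m_{k,l}$ is at least a positive constant times $1/N$. Interpolate the values $e^{-\alpha t_j}(v_j^+\pm v_j^-)/2$ at the points $t_j$ by the discrete Fourier transform. Dividing the coefficients by $m_{k,0}$ and $m_{k,5}$, respectively, and taking real parts gives (14).

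We apply this entrywise to construct functions of the form $F_0(t)+F_1(t)\chi$. Obtain $W^\circ(t,\chi)$ from $\alpha=\mu$ and the values $2^{-L}w_j^\pm$. Obtain $A^\circ(t,\chi)$ from $\alpha=-\mu$ and the values $A_j^\pm/\Gamma$.

Let $z_\sigma$ be the periodic solution of $\dot z=-\mu z+W^\circ(t,\chi_\sigma)$. The function $e^{\mu t}z_\sigma$ changes by $2^{-L}w_j^{\sigma_j}$ over $I_j$ and doubles over $[0,T]$. By (10), its value at $2\pi j/N$ is $2^{-L}z^j$. Hence

$$\int_{I_j}A^\circ(t,\chi_\sigma)z_\sigma\,dt=\frac{A_j^{\sigma_j}z^{j-1}}{2^L\Gamma}+r_j^{\sigma_j},$$

where $r_j^{\sigma_j}$ accounts for the forcing within $I_j$. It depends only on $j$ and $\sigma_j$, and has size $\lesssim1$. Obtain $b^\circ$ from $\alpha=0$ and the values $b_j^\pm/(2^L\Gamma)-r_j^\pm$. Then $Z^\circ:=A^\circ z+b^\circ$ satisfies

$$\int_0^TZ^\circ(t,\chi_\sigma,z_\sigma)\,dt=\frac{e(\sigma)}{2^L\Gamma}.\tag{15}$$

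**Step 3: Reducing the norms.** The functions $W^\circ,Z^\circ,\Pi^\circ$ have degree at most four in $\omega$ and at most one in $z$. Their coefficients are trigonometric polynomials $F(t)$ of degree at most $3N\le D^2$, with Fourier coefficients of size $\lesssim1$. Such an $F$ may have norm exponential in $s$, so we let the state $y$ generate the high frequencies. The splitting is of the type used in [22].

For $k=hD+l$ with $0\le l<D$ and $0\le h\le D$, the Chebyshev polynomials give

$$e^{\mathrm ikt}=e^{\mathrm ilt}\big(T_h(\cos Dt)+\mathrm i\sin(Dt)\,U_{h-1}(\cos Dt)\big),\qquad U_{-1}:=0.$$

Thus $F(t)=P(t,\cos Dt)$, where the real polynomial $P(t,Y)$ has degree at most $D$ in $Y$, frequencies at most $2D$, and coefficients of size $\lesssim1$. Since $\cos Dt=100Dy-\kappa\omega$, we replace $F$ by the Taylor polynomial

$$\tilde F(t,y):=\sum_{h<p}\frac1{h!}\,\partial_Y^hP(t,100Dy)\,(-\kappa\omega)^h.$$

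We have $\|\kappa\omega\|\le400D+4^D$, and both $D\log D$ and $pD$ are $O(s^{3/4})$. It follows that $\|\tilde F\|$, $\|\omega\|$ and $\|(\kappa\omega)^p\|$ are all $\lesssim1$. Taylor's theorem gives $|\tilde F-F|\lesssim(\kappa\omega)^p$ for $|y|\le3$.

Make these replacements and round the resulting coefficients to rationals within $\eta$. There are polynomially many coefficients, and they are built from explicit integrals of exponentials, so this takes polynomial time. We obtain $W,Z,\Pi'$ of norm $\lesssim1$ with

$$|W-W^\circ|+|\Pi'-\Pi^\circ|+\frac{|Z-Z^\circ|}{1+|z|}\lesssim(\kappa\omega)^p+\eta\qquad(|y|\le3).\tag{16}$$

Set $\Pi:=\Pi'+\Lambda_0((\kappa\omega)^p+\eta)$, with an integer $\Lambda_0\lesssim1$ so large that

$$\Pi\ge\Pi^\circ+(\kappa\omega)^p+\eta\qquad(|y|\le3).\tag{17}$$

**Step 4: Properties (a) and (b).** By variation of constants, a solution of $\dot\zeta=-\mu'\zeta+\psi$ with $\mu'\in\{\mu,\hat\mu\}$ satisfies

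$$\sup|\zeta|\le C\Big(|\zeta(T)-\zeta(0)|+\int_0^T|\psi|\,dt\Big).$$

In the setting of (a), this gives $\sup|z|\lesssim1$. Take $\sigma$ from Step 1 and apply the same estimate to $z-z_\sigma$. By (13), (16) and (17),

$$\sup|z-z_\sigma|\lesssim\int_0^T\Pi\,dt+|z(T)-z(0)|.$$

The same three estimates then bound $\int_0^T|Z(t,y,z)-Z^\circ(t,\chi_\sigma,z_\sigma)|\,dt$ by the right side, up to a factor $\lesssim1$. Together with (15), this proves (a).

For (b), put $y_0:=1/(100D)$ and

$$y(t):=\frac{\cos Dt+\kappa\sigma_j|\varphi(t)|}{100D},\qquad t\in I_j.$$

This function is periodic and Lipschitz, with $|y|,|\dot y|\le1/50$ for large $s$. The control $u=40\dot y+5y$ is therefore admissible. Along it, $\chi=\chi_\sigma$, $\Pi^\circ=0$ and $(\kappa\omega)^p\le\eta$, so $\Pi\lesssim\eta$. Let $z$ be the periodic solution in (11). The estimates used for (a) apply with the given $\sigma$, and $z_\sigma(0)=2^{-L}z^0$. This proves (b). □
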